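# Sharp exponents for three-point semidefinite bounds on the (fractional) chromatic number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gvozdenović and Laurent computed the semidefinite lower bounds $\psi$ and $\Psi_\ell$ for the chromatic number, together with their nonnegative variants. On small Hamming graphs they found large gains over the theta number. We determine the largest possible exponent of this gain. If a graph has an edge and Szegedy's theta bound equals $\kappa$, then $\psi$, $\psi_{\ge0}$ and $\Psi_\ell$ are $O(\kappa^{3/2})$, and $\Psi_{\ell\ge0}$ is $O(\kappa^2)$. Both exponents are attained by the Hamming graphs $H(n,d)$ with $d$ even and $\sqrt n\ll n-2d\ll n$. In the same range we show that the quantum chromatic number and the orthogonal rank are $\kappa^{2+o(1)}$. This doubles the exponent of the spectral lower bound and matches the known construction.

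## 1. Introduction

A coloring of a graph $G$ is easy to check, but a good lower bound on the chromatic number $\chi(G)$ is hard to certify. The standard semidefinite certificates are the theta number $\overline\vartheta(G)$ of Lovász [11] and its strengthening $\overline{\vartheta^+}(G)$ by Szegedy [17]. Both use variables for pairs of nodes. Building on the code bounds of Schrijver [16] and Laurent [10], Gvozdenović and Laurent [8, 9] added variables for triples and obtained bounds satisfying
$$\overline\vartheta(G)\le\overline{\vartheta^+}(G)\le\psi(G)\le\Psi_\ell(G)\le\chi(G).\tag{1.1}$$
Requiring nonnegative variables gives the stronger bounds $\psi_{\ge0}$ and $\Psi_{\ell\ge0}$.

In [9] these parameters are computed by block-diagonalization for Hamming graphs of dimension up to 20. The main finding is that they can be far larger than the theta number. For instance, $\overline{\vartheta^+}\approx59.4$ and $\psi\approx141$ for $H(20,6)$. Here we determine how large the gain can become. First we bound it for arbitrary graphs.

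**Theorem 1.1.** *Let $G$ have at least one edge and set $\kappa:=\overline{\vartheta^+}(G)$. Then*
$$\psi_{\ge0}(G),\ \Psi_\ell(G)\le\lceil7\kappa^{3/2}\rceil\qquad\text{and}\qquad\Psi_{\ell\ge0}(G)\le\lceil6\kappa^2\rceil.$$

The Hamming graph $H(n,d)$ has node set $\{\pm1\}^n$, and its edges are the pairs at Hamming distance $d$. We consider sequences of pairs $(n,d)$ such that
$$d\text{ is even},\qquad0<\varepsilon:=1-2d/n\to0,\qquad\varepsilon^2n\to\infty,\tag{1.2}$$
and we set $\Lambda:=\frac14\varepsilon^2n\ln(1/\varepsilon)$. The next result gives the growth of all six parameters in [9, Table 1]. It shows that neither exponent in Theorem 1.1 can be lowered.

**Theorem 1.2.** *Under (1.2), the parameters of $H(n,d)$ satisfy*
$$\ln\overline\vartheta\sim\ln\overline{\vartheta^+}\sim\Lambda,\qquad\ln\psi\sim\ln\psi_{\ge0}\sim\ln\Psi_\ell\sim\tfrac32\Lambda,\qquad\ln\Psi_{\ell\ge0}\sim2\Lambda.$$

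Since this holds along every such sequence, the three groups are separated by factors exponential in $n$ when $d$ is even and $d/n<1/2$ is fixed and close enough to $1/2$. The second separation is not visible in [9, Table 1], where $\Psi_{\ell\ge0}=\lceil\psi_{\ge0}\rceil$ in almost every computed case. We also prove that $\psi_{\ge0}(H(n,n/2))=\Theta(n^{3/2})$ for $4\mid n$, so that Theorem 1.1 is tight for $\psi_{\ge0}$ up to a constant factor.

Our method extends to the quantum chromatic numbers $\chi_{qc}\le\chi_q$ and the orthogonal rank $\xi$.

**Theorem 1.3.** *Under (1.2), the parameters of $H(n,d)$ satisfy $\ln\chi_{qc}\sim\ln\chi_q\sim\ln\xi\sim2\Lambda$.*

We now discuss the closest earlier work. Briët et al. [1] bounded $\overline\vartheta(H(n,d))$, and hence $\xi$, from below through the least eigenvalue. Our lower bound for $\overline\vartheta$ follows their argument. The quantum chromatic number of $H(n,d)$ is studied in [3, 4, 12], again with spectral lower bounds, which cannot exceed $e^{(1+o(1))\Lambda}$ under (1.2). The upper bound in Theorem 1.3 is the construction of Cao et al. [3], and what is new is the matching lower bound. De Klerk and Pasechnik [5] computed three-point bounds for $H(n,n/2)$ with $n\le32$. Their programs include the inequalities $x_{hij}\le x_{ij}$, which are not part of $\psi_{\ge0}$.

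**Contents of the paper.** Section 2 defines the parameters and proves Theorem 1.1 by exhibiting feasible solutions. Section 3 proves Theorem 1.2. There the edge conditions force a feasible solution to have weight on high Fourier levels, and a convexity argument limits that weight. Section 4 applies the same argument to Schatten norms and proves Theorem 1.3.

**Notation.** We write $I$, $J$, $e$ for the identity matrix, the all-ones matrix and the all-ones vector, and $\circ$ for the entrywise product. The Cartesian product $G_t:=K_t\square G$ has nodes $ci$, where $c\in\{1,\dots,t\}$ and $i\in V=V(G)$. For a function $T$ on $V^3$, $T_h$ is the matrix $(T(h,i,j))_{i,j}$. For a matrix $g$, $g_h$ is its $h$th column.

## 2. Graph parameters

### 2.1. Classic and quantum bounds

Szegedy's number $\overline{\vartheta^+}(G)$ is the least $\kappa$ for which some matrix $X$ satisfies
$$\begin{pmatrix}\kappa&e^T\\e&X\end{pmatrix}\succeq0,\qquad X\ge0,\qquad X_{ii}=1\ (i\in V),\qquad X_{ij}=0\ (ij\in E(G)).\tag{2.1}$$
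Omitting $X\ge0$ gives $\overline\vartheta(G)$.

A *quantum $t$-coloring* consists of projections $P_{ci}$ with $\sum_cP_{ci}=1$ for all $i$, and $P_{ci}P_{cj}=0$ for $ij\in E(G)$. The least such $t$ is $\chi_q(G)$ if the projections are complex matrices [2]. It is $\chi_{qc}(G)$ if they may lie in any von Neumann algebra with a faithful normal tracial state $\tau$ [13]. The *orthogonal rank* $\xi(G)$ is the least dimension in which the nodes can be given nonzero complex vectors that are orthogonal along edges. If such vectors exist in $\{\pm1\}^t$, then $\chi_q(G)\le t$ [2].

### 2.2. The three-point bounds

Let $x$ be indexed by the subsets of $V$ of size at most 3. For $h\in V$, let $M_2(h;x):=(x_{A\cup B})$, where $A,B$ range over $\emptyset$, the sets $\{i\}$ and the sets $\{h,i\}$. Consider the constraints
$$M_2(h;x)\succeq0\ (h\in V),\qquad x_{ij}=0\ (ij\in E(G)).$$
Subject to these, $\ell(G)$ is the maximum of $\sum_ix_i$ when $x_\emptyset=1$, and $\psi(G)$ is the minimum of $x_\emptyset$ when all $x_i=1$. Moreover $\Psi_\ell(G):=\min\{t:\ell(G_t)=|V|\}$. Adding $x\ge0$ defines $\ell_{\ge0}$, $\psi_{\ge0}$ and $\Psi_{\ell\ge0}$.

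When all $x_i=1$, put $C=(x_{ij})_{i,j}$ and $D=(x_{hij})_{i,j}$. By [9, Lemma 2.1],
$$M_2(h;x)\succeq0\iff D\succeq0\ \text{ and }\ \begin{pmatrix}x_\emptyset-1&(e-C_h)^T\\e-C_h&C-D\end{pmatrix}\succeq0.\tag{2.2}$$

A *triple function* on $G$ is a real function $T(h,i,j)$ that depends only on the set $\{h,i,j\}$ and vanishes when this set contains an edge. We always write $g(i,j):=T(i,i,j)$. We say that $T$ is *feasible with density $p$* if
$$g(i,i)=p\ (i\in V),\qquad g\succeq p^2J,\qquad0\preceq T_h\preceq g\ (h\in V).\tag{2.3}$$

**Lemma 2.1.** *There is a feasible triple function with density $1/\psi(G)$, and a nonnegative one with density $1/\psi_{\ge0}(G)$. There is also one with density $1/\Psi_{\ell\ge0}(G)$ that satisfies*
$$0\le T(h,i,j)\le g(i,j)\qquad(h,i,j\in V).\tag{2.4}$$

*Proof.* For the first two claims take $T(h,i,j):=x_{hij}/x_\emptyset$ for an optimal $x$. Then (2.3) follows from (2.2) and from the principal submatrix indexed by $\emptyset$ and the singletons. If $hi$ is an edge, then the $i$th diagonal entry of $T_h\succeq0$ vanishes, and so does its $i$th row.

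Now let $t=\Psi_{\ell\ge0}(G)$, and let $y$ be optimal for $\ell_{\ge0}(G_t)$ and invariant under permutations of the colors. Fix $h$, and consider the vector with entry $1$ at $\emptyset$, entry $-1$ at each $\{ch\}$, and zeros elsewhere. The quadratic form of any $M_2(u;y)$ takes the value $1-\sum_cy_{ch}\ge0$ on it. These values sum to zero over $h$. Hence $y_{ch}=1/t$ and the vector lies in the kernel, which gives $y_{uv}=\sum_cy_{\{u,v,ch\}}$. So $T(h,i,j):=y_{\{1h,1i,1j\}}$ satisfies (2.4). It satisfies (2.3) because the restriction of $ty$ to color 1 is feasible for $\psi(G)$. ∎

The next lemma goes in the other direction.

**Lemma 2.2.** *Let $t\ge3$ be an integer and let $T$ be a triple function with $g(i,i)=1$ for all $i$. Suppose that, for all $h$,*
$$R_h:=T_h-g_hg_h^T\succeq0,\qquad(t-1)(g-T_h)\succeq R_h+(e-g_h)(e-g_h)^T.\tag{2.5}$$
*Then $\Psi_\ell(G)\le t$. If $T\ge0$, then $\psi_{\ge0}(G)\le t$. If (2.4) holds and*
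$$S(h,i,j):=1-g(h,i)-g(h,j)-g(i,j)+2T(h,i,j)$$
*is nonnegative, then $\Psi_{\ell\ge0}(G)\le t$.*

*Proof.* The claim about $\psi_{\ge0}$ follows from (2.2) by taking a Schur complement.

For the other two claims, assign weights to the partitions of three nodes $h,i,j$. The partition with one block gets $T(h,i,j)$. The partition $\{h\},\{i,j\}$ gets $g(i,j)-T(h,i,j)$, and similarly for the other two with two blocks. The partition into singletons gets $S(h,i,j)$. Color the blocks by a uniformly random injection into $\{1,\dots,t\}$.

This gives signed measures of total mass 1. The formulas remain valid when nodes coincide, and the measures agree on common nodes, because $i$ and $j$ share a block with weight $g(i,j)$. Let $z_{ci}$ indicate that $i$ has color $c$. We obtain a linear functional $L$ on polynomials of degree at most 3 in the $z_{ci}$, which respects $z_{ci}^2=z_{ci}$ and $\sum_cz_{ci}=1$.

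Set $y_A:=L(\prod_{u\in A}z_u)$. Then $y$ vanishes on the edges of $G_t$ and $\sum_uy_u=|V|$. Under the last hypothesis, $y\ge0$. The quadratic form of $M_2(u;y)$ is
$$L((1-z_u)f^2)+L(z_u(f+f')^2),$$
with $f$ affine and $f'$ linear. As $1-z_{ch}=\sum_{c'\ne c}z_{c'h}$, it suffices to show $L(z_{ch}f^2)\ge0$ for all $c,h$ and all affine $f$.

Using $\sum_cz_{ci}=1$, write
$$f=a_0+\sum_ia_iz_{ci}+\sum_{c'\ne c}\sum_ib_{c'i}z_{c'i},\qquad\text{where }\sum_{c'\ne c}b_{c'i}=0\text{ for all }i.$$
The terms mixing $a$ and $b$ cancel by the symmetry among the colors $c'\ne c$. Therefore
$$tL(z_{ch}f^2)=(a_0+a^Tg_h)^2+a^TR_ha+\sum_{c'\ne c}b_{c'}^T\,\frac{(t-2)(g-T_h)-S_h}{(t-1)(t-2)}\,b_{c'}.$$
The numerator equals $(t-1)(g-T_h)-R_h-(e-g_h)(e-g_h)^T$, so (2.5) completes the proof. ∎

We also note that $\chi$ can be replaced by $\chi_{qc}$ in (1.1). See [7] for tracial hierarchies of a similar nature.

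**Lemma 2.3.** *Every graph satisfies $\Psi_\ell(G)\le\chi_{qc}(G)$.*

*Proof.* Given a quantum $t$-coloring, set $y_A:=\operatorname{Re}\tau(\prod_{u\in A}P_u)$. For $|A|\le3$ this does not depend on the order of the factors. The quadratic form of $M_2(u;y)$ is $\tau((1-P_u)F^2)+\tau(P_u(F+F')^2)\ge0$, with $F,F'$ self-adjoint. The edge conditions hold and $\sum_uy_u=|V|$. ∎

### 2.3. Proof of Theorem 1.1

Let $X$ satisfy (2.1). Since $G$ has an edge, $\kappa\ge2$. Take Gram vectors $v_0$ and $v_i$ ($i\in V$) of the bordered matrix. For parameters $0<\alpha\le\gamma$ and $0<\beta\le1$, define $T(i,i,i):=1$ and, for distinct nodes,
$$g(i,j):=\beta X_{ij}+\gamma X_{ij}^2,\qquad T(h,i,j):=\alpha X_{hi}X_{hj}X_{ij}.$$
This is a nonnegative triple function. Put $\gamma':=(t-1)\gamma-t\alpha$. We claim that (2.5) holds if $\gamma'>0$ and
$$\beta^2\kappa+2\beta\gamma+\gamma^2\le\alpha,\qquad(t-1)(1-\beta-\gamma)\ge t(\beta+\gamma-\alpha),\qquad\frac{\kappa}{(t-1)\beta}+\frac{\gamma^2}{\gamma'}\le1.\tag{2.6}$$

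Row and column $h$ vanish throughout (2.5), so we restrict to $V\setminus\{h\}$. Let $w:=(X_{hi})_i$. Then
$$g=\beta X+\gamma X\circ X+(1-\beta-\gamma)I,\qquad T_h=\alpha X\circ ww^T+\Delta,\qquad g_h=w\circ(\beta e+\gamma w),$$
where $\Delta$ is diagonal with entries $\beta w_i+(\gamma-\alpha)w_i^2\in[0,\beta+\gamma-\alpha]$.

The entries of $\beta e+\gamma w$ are $\langle\beta v_0+\gamma v_h,v_i\rangle$, and $\|\beta v_0+\gamma v_h\|^2\le\alpha$ by the first condition in (2.6). Hence $\alpha X\succeq(\beta e+\gamma w)(\beta e+\gamma w)^T$. Taking the entrywise product with $ww^T$ gives $R_h\succeq0$.

Next, $X\succeq ww^T$ implies $X\circ X\succeq X\circ ww^T$. By the second condition,
$$(t-1)(g-T_h)-R_h\succeq(t-1)g-tT_h\succeq(t-1)\beta X+\gamma'X\circ X.$$
We have $e-g_h=(e-\beta w)-\gamma\,w\circ w$ and $\|v_0-\beta v_h\|^2\le\kappa$. So every vector $a$ satisfies
$$|a^T(e-g_h)|\le\sqrt{\kappa\,a^TXa}+\gamma\sqrt{a^T(X\circ X)a}.$$
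The Cauchy–Schwarz inequality and the third condition now prove the claim.

It remains to choose the parameters. First take
$$\alpha=\tfrac15,\qquad\beta=\tfrac1{6\sqrt\kappa}<\tfrac18,\qquad\gamma=\tfrac14,\qquad t=\lceil7\kappa^{3/2}\rceil\ge20.$$
Then $\gamma'\ge3/4$, and (2.6) follows from $\frac1{36}+\frac18<\frac15$, from $\frac58(t-1)\ge\frac7{40}t$, and from $\frac{120}{133}+\frac1{12}<1$. Lemma 2.2 gives the first two bounds.

Second, take
$$\alpha=\beta=\tfrac1{5\kappa}\le\tfrac1{10},\qquad\gamma=2\alpha,\qquad t=\lceil6\kappa^2\rceil\ge24.$$
Then $\gamma'=(t-2)\alpha$, and (2.6) follows from $\frac\alpha5+8\alpha^2\le\alpha$, from $\frac7{10}(t-1)\ge\frac t5$, and from $\frac{20}{23}+\frac1{55}<1$. For distinct nodes, $T(h,i,j)\le\alpha X_{ij}\le g(i,j)\le3/10$. Thus (2.4) holds and $S\ge0$, and Lemma 2.2 gives the last bound. ∎

## 3. Bounds for Hamming graphs

From now on $G=H(n,d)$, the letters $x,y,z$ denote nodes, and $\mathbb E$ is the average over independent uniform nodes. Under (1.2), set $s:=\lfloor\varepsilon^2n/4\rfloor$ and write $a\lesssim b$ for $a\le e^{o(\Lambda)}b$. Then $\varepsilon^{-s}=e^{(1+o(1))\Lambda}$. The relation $\lesssim$ absorbs factors $e^{O(\varepsilon^2n)}$. It also absorbs factors $n^{O(1)}$, as one sees by treating the cases $\varepsilon^2n\le\sqrt n$ and $\varepsilon^2n>\sqrt n$ separately.

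### 3.1. Krawtchouk kernels and the theta number

For $S\subseteq\{1,\dots,n\}$ put $x^S:=\prod_{i\in S}x_i$, and define
$$Q_k(x,y):=\sum_{|S|=k}x^Sy^S,\qquad B_\rho(x,y):=\sum_k\rho^kQ_k(x,y)=\prod_i(1+\rho x_iy_i).$$
Let $\binom nk\lambda_k$ be the value of $Q_k$ on the edges. The $\lambda_k$ are the eigenvalues of the normalized adjacency matrix, and $\sum_k\lambda_kQ_k$ is a multiple of that matrix. We use the standard identities
$$\varepsilon n\lambda_k=(n-k)\lambda_{k+1}+k\lambda_{k-1},\qquad\sum_k\binom nk\lambda_k^2=2^n\Big/\binom nd,\qquad\lambda_{n-k}=(-1)^d\lambda_k.\tag{3.1}$$

**Lemma 3.1.** *Assume (1.2). Then $\lambda_j=\lambda_{n-j}\ge\binom nj^{-1/2}$ for $j\le s$, and $|\lambda_k|\lesssim\binom nk^{-1/2}$ uniformly in $k$.*

*Proof.* We have $\lambda_0=1$ and $\lambda_1=\varepsilon$. If $j\le s$ and $\lambda_j\ge\frac\varepsilon2\lambda_{j-1}>0$, then
$$(n-j)\lambda_{j+1}\ge(\varepsilon n-2j/\varepsilon)\lambda_j\ge\tfrac\varepsilon2n\lambda_j.$$
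By induction, $\lambda_j\ge(\varepsilon/2)^j\ge(j/n)^{j/2}\ge\binom nj^{-1/2}$. The second claim follows from (3.1) and the entropy estimate $2^n/\binom nd\le(n+1)e^{\varepsilon^2n}$. ∎

**Lemma 3.2.** *Under (1.2), $\varepsilon^{-s}\lesssim\overline\vartheta(G)\le\overline{\vartheta^+}(G)\lesssim\varepsilon^{-s}$. Moreover $\chi_q(G)\lesssim\varepsilon^{-2s}$ and $\xi(G)\lesssim\varepsilon^{-2s}$.*

*Proof.* By Lemma 3.1, every negative $\lambda_k$ satisfies $|\lambda_k|\lesssim\binom ns^{-1/2}\le\varepsilon^s$. The ratio bound $\overline\vartheta(G)\ge1+1/|\min_k\lambda_k|$ of [11] gives the lower bound.

For the upper bounds, fix $\eta>0$ and let $k$ be the least even integer above $(1+\eta)s$. We use the following observation with $l\approx\sqrt k$. If a symmetric tridiagonal matrix with zero diagonal has $l-1$ consecutive off-diagonal entries at least $b$, then it has an eigenvalue at least $2b(1-1/l)$.

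Let $C_k$ be the Gegenbauer polynomial of the unit sphere in $\mathbb R^{n+1}$, with $C_k(1)=1$. The kernel $C_k(\langle\cdot,\cdot\rangle)$ is positive semidefinite [15]. Let $\zeta$ be the largest zero of $C_k'$. We need three classical facts [18, §§4.7, 7.32, 7.33].

- The values of $|C_k|$ at its critical points in $[0,1)$ increase. Hence $-\omega:=C_k(\zeta)$ is the minimum of $C_k$ on $[-1,1]$, and $\omega\ge|C_k(0)|$.
- We have $|C_k(0)|=\prod_{i=1}^{k/2}\frac{2i-1}{n+2i-2}$, which is at least $(k/4en)^{k/2}$.
- The number $\zeta$ is the top eigenvalue of the tridiagonal matrix with zero diagonal and off-diagonal entries $\big(\frac{j(j+n)}{(2j+n)^2-1}\big)^{1/2}$, $1\le j\le k-2$.

Thus $\zeta\ge(2-o(1))\sqrt{k/n}$, which eventually exceeds $\varepsilon$. Choose $\sigma\in[0,1]$ with $(1-\sigma)\varepsilon+\sigma=\zeta$, and put $v_x:=(\sqrt{(1-\sigma)/n}\,x,\sqrt\sigma)$. Then
$$X_{xy}:=\frac{C_k(\langle v_x,v_y\rangle)+\omega}{1+\omega}$$
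satisfies (2.1) with $\kappa=1+1/\omega\le e^{(1+\eta+o(1))\Lambda}$.

Suppose next that $\lambda_0,\dots,\lambda_k$ are all positive. Then the nonnegative matrix of the recurrence in (3.1), truncated to the indices $0,\dots,k-1$, has spectral radius at most $\varepsilon n$. It is similar to the symmetric matrix with off-diagonal entries $\sqrt{(j+1)(n-j)}$. That matrix has an eigenvalue at least $(2-o(1))\sqrt{kn}>\varepsilon n$, a contradiction.

So $\lambda_j\le0$ for some $j\le k$. Following [3], append $\binom nj|\lambda_j|$ ones to each vector $(x^S)_{|S|=j}$. The resulting $\pm1$ vectors are orthogonal along edges, and their dimension is at most $2\binom nk\le e^{(2+2\eta+o(1))\Lambda}$. Finally let $\eta\to0$. ∎

### 3.2. A growth lemma

The remaining lower bounds under (1.2) share one argument, which we isolate here. Let $2<q\le3$ and $0<p\le1$. A *$(q,p)$-profile* consists of numbers $\nu_0,\dots,\nu_n\ge0$ and a positive function $m$ on $(0,\frac14]$, with $\ln m(\rho)$ convex in $\ln\rho$, such that the following hold for all $j,k$ and all $0<\rho\le\frac18$:

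- (P1) $\nu_0\ge p$ and $\nu_k=\nu_{n-k}\le\big(p\binom nk\big)^{1/q}$;
- (P2) $\lambda_j\nu_j\le\sum_{k:\lambda_k<0}|\lambda_k|\nu_k$;
- (P3) $\rho^k\nu_k\le e^{4n\rho^q}m(2\rho)$;
- (P4) $m(\rho)\le(n+1)e^{4n\rho^q}\sum_k(2\rho)^k\nu_k$;
- (P5) $m(1/4)\le2p^{1/q}$.

Set $f_k:=\nu_k\binom nk^{-1/2}$ and $\mu:=\max_kf_k\ge p$. Under (1.2),
$$\sum_k\rho^k\nu_k\le(n+1)(1+\rho^2)^{n/2}\mu\lesssim\mu\qquad\text{for }0\le\rho\le2\varepsilon.\tag{3.2}$$

**Lemma 3.3.** *Assume (1.2) and fix $q\in(2,3]$. A $(q,p)$-profile with $p\ge\varepsilon^{2s}$ satisfies*
$$m(R)\gtrsim(R/\varepsilon)^s\mu\qquad\text{uniformly for }2\varepsilon^{2/q}\le R\le1/4.\tag{3.3}$$
*Every $(q,p)$-profile satisfies $p\lesssim\varepsilon^{sq/(q-1)}$.*

*Proof.* The second claim is trivial if $p<\varepsilon^{2s}$. Otherwise (P5) and (3.3) give $p^{1/q}\gtrsim\varepsilon^{-s}p$, which is that claim. So it remains to prove (3.3).

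By Lemma 3.1 and (P2), for $j\le s$,
$$f_j\le\lambda_j\nu_j\lesssim\max_{s<k<n-s}f_k.$$
Since $f_k=f_{n-k}$, there is a $k$ with $s<k\le n/2$ and $\mu\lesssim f_k$.

Put $k_0:=\lceil2qs/(q-2)\rceil=O(s)$. Then
$$\binom nj^{1/2}\ge(n/j)^{j/2}\gtrsim\varepsilon^{-j}\qquad(1\le j\le k_0).\tag{3.4}$$
If $k\ge k_0$, then (P1) and (3.4) give
$$p\lesssim f_k\le p^{1/q}\binom n{k_0}^{1/q-1/2}\lesssim p^{1/q}\varepsilon^{2s}.$$
This eventually contradicts $p^{1-1/q}\ge p^{2/3}\ge\varepsilon^{4s/3}$. Hence $k<k_0$.

Let $r:=\varepsilon^{2/q}$, so that $nr^q=\varepsilon^2n$. By (P3) and (3.4),
$$m(2r)\gtrsim r^k\nu_k\gtrsim(r/\varepsilon)^k\mu\gtrsim(2r/\varepsilon)^s\mu.$$
By (P4) and (3.2), $m(\varepsilon)\lesssim\mu$. So the function
$$\varphi(\rho):=\ln m(\rho)-\ln\big((\rho/\varepsilon)^s\mu\big),$$
which is convex in $\ln\rho$, has $\varphi(\varepsilon)\le o(\Lambda)$ and $\varphi(2r)\ge-o(\Lambda)$. Write $2r=\varepsilon^{1-\theta}R^\theta$. Then $1-2/q\le\theta\le1$, and convexity gives
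$$\theta\varphi(R)\ge\varphi(2r)-(1-\theta)\varphi(\varepsilon)\ge-o(\Lambda).\qquad∎$$

### 3.3. The bounds $\psi$, $\psi_{\ge0}$ and $\Psi_\ell$

Let $T$ be a feasible triple function with density $p$. For symmetric kernels $A,B,C$ on the cube, define
$$\langle A,B,C\rangle:=\mathbb E\,T(x,y,z)A(x,y)B(x,z)C(y,z).$$
This trilinear form is symmetric. If $C\succeq0$, then $T_x\circ C\succeq0$ for all $x$, so the bilinear form $\langle\cdot,\cdot,C\rangle$ is positive semidefinite on real kernels. For $A\succeq0$ put $N(A):=\langle A,A,A\rangle^{1/3}$.

**Lemma 3.4.** *If $A,B,C\succeq0$, then $|\langle A,B,C\rangle|\le N(A)N(B)N(C)$. If $0\preceq A\preceq C$, then $N(A)\le N(C)$.*

*Proof.* Let $a=\langle A,A,C\rangle$ and $c=\langle A,C,C\rangle$. Cauchy–Schwarz gives $a^2\le N(A)^3c$ and $c^2\le aN(C)^3$, whence $a\le N(A)^2N(C)$. The first claim now follows from $\langle A,B,C\rangle^2\le\langle A,A,C\rangle\langle B,B,C\rangle$. The second follows from $N(A)^3\le\langle A,A,C\rangle$. ∎

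Define the symmetric polynomial
$$\Theta(u,v,w):=\mathbb E\,T(x,y,z)\prod_i(1+ux_iy_i+vx_iz_i+wy_iz_i).$$

**Lemma 3.5.** *If $u,v,w\in\mathbb C$ have modulus at most $1/2$, then $|\Theta(u,v,w)|\le p$.*

*Proof.* With $\sigma:=w-uv$, the $i$th factor equals $(1+ux_iy_i)(1+vx_iz_i)+\sigma(x_iy_i)(x_iz_i)$. So the product is
$$\sum_S\sigma^{|S|}\phi^u_{x,S}(y)\phi^v_{x,S}(z),\qquad\text{where }\phi^u_{x,S}(y):=x^Sy^S\prod_{i\notin S}(1+ux_iy_i).$$
By Cauchy–Schwarz and $0\preceq T_x\preceq g$, we get $|\Theta|^2\le W(u)W(v)$, where
$$W(u):=\sum_S|\sigma|^{|S|}\,\mathbb E\,g(y,z)\phi^u_{x,S}(y)\overline{\phi^u_{x,S}(z)}=\mathbb E\,g(y,z)B_{|u|^2+|\sigma|}(y,z).$$
As $|u|^2+|\sigma|\le1$, the last kernel is nonnegative with mean 1. The entries of $g$ are at most $p$, so $W(u)\le p$. Likewise $W(v)\le p$. ∎

**Lemma 3.6.** *For any $n$ and $d$, the numbers $\nu_k:=N(Q_k)$ and the function $m(\rho):=\max_{|u|\le\rho}|\Theta(u,u,u)|^{1/3}$ form a $(3,p)$-profile. Moreover (P4) holds without the factor $n+1$.*

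*Proof.* Since $g(x,y)=T_x(x,y)$ and $T_x(x,x)=p$, Cauchy–Schwarz gives
$$\big(\mathbb E\,g(x,y)A(x,y)\big)^2\le p\,\langle A,A,Q_0\rangle\tag{3.5}$$
for every real symmetric $A$. Taking $A=Q_0$ and using $\mathbb Eg\ge p^2$ yields $\nu_0\ge p$. In particular $m>0$. Convexity is Hadamard's three-circles theorem, and (P5) follows from Lemma 3.5.

*(P1).* The kernels $Q_{n-k}$ and $Q_k$ differ by the factor $\prod_ix_iy_i$. These factors cancel around a triangle, so $\nu_{n-k}=\nu_k$. From $T_x\circ Q_k\preceq g\circ Q_k$ and $\mathbb E_xQ_k(x,y)Q_k(x,z)=Q_k(y,z)$ we obtain
$$\nu_k^3\le\mathbb E\,g(y,z)Q_k(y,z)^2\le p\binom nk.$$

*(P2).* Since $\sum_k\lambda_kQ_k$ is supported on the edges, $\sum_k\lambda_k\langle Q_j,Q_j,Q_k\rangle=0$. Each bracket lies in $[0,\nu_j^2\nu_k]$, and the $j$th equals $\nu_j^3$. This gives (P2).

*(P3).* The numbers $a=x_iy_i$, $b=x_iz_i$, $c=y_iz_i$ are signs with product 1. Hence $(1+ra)(1+rb)(1+rc)=1+r^3+(r+r^2)(a+b+c)$. For complex $r$ with $|r|\le1/2$, this gives
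$$\langle B_r,B_r,B_r\rangle=(1+r^3)^n\,\Theta(u,u,u),\qquad u=\frac r{1-r+r^2}.\tag{3.6}$$
Take $r=\rho$, so that $0<u\le2\rho$. By Lemma 3.4, $\rho^k\nu_k\le N(B_\rho)\le e^{n\rho^3/3}m(2\rho)$.

*(P4).* Given $|u|\le\rho$, Rouché's theorem provides a solution of $r=u(1-r+r^2)$ with $|r|<2\rho$. By (3.6) and Lemma 3.4,
$$|\Theta(u,u,u)|^{1/3}\le(1-8\rho^3)^{-n/3}\sum_k(2\rho)^k\nu_k\le e^{4n\rho^3}\sum_k(2\rho)^k\nu_k.\qquad∎$$

Lemmas 2.1, 3.3 and 3.6 give $\psi(G)\gtrsim\varepsilon^{-3s/2}$. Both $\psi_{\ge0}$ and $\Psi_\ell$ are at least $\psi$. By Theorem 1.1 and Lemma 3.2, both are also $\lesssim\varepsilon^{-3s/2}$. Together with Lemma 3.2, this proves Theorem 1.2 except for its last assertion.

### 3.4. The bound $\Psi_{\ell\ge0}$

Theorem 1.1 and Lemma 3.2 give $\Psi_{\ell\ge0}(G)\lesssim\varepsilon^{-2s}$. In view of Lemma 2.1, the next lemma completes the proof of Theorem 1.2.

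**Lemma 3.7.** *Under (1.2), a feasible triple function satisfying (2.4) has density $p\lesssim\varepsilon^{2s}$.*

*Proof.* We may assume $p\ge\varepsilon^{2s}$. Let $\delta$ be the maximum of $|\Theta(u,v,w)|$ over real $u,v\in[-\frac14,\frac14]$ and complex $w$ with $|w|\le\varepsilon$. Then $p^3\le\delta\le1$, so $\ln(1/\delta)=O(\Lambda)$.

For such $u,v,w$ and small $\varepsilon$, each factor in the definition of $\Theta$ has real part at least $1/4$. Its modulus is therefore at most $1+8\varepsilon^2$ times its real part. Applying (2.4) and averaging over $x$ gives
$$|\Theta(u,v,w)|\le e^{8\varepsilon^2n}\,\mathbb E\,g(y,z)B_{\operatorname{Re}w}(y,z).$$
By (3.5), Lemma 3.4 and (3.2), it follows that
$$\delta\lesssim(p\mu^3)^{1/2}.\tag{3.7}$$

We pass to complex $u,v$ by the two-constants theorem. Suppose a polynomial is bounded in modulus by 1 on the disc $|u|\le1/4$ and by $\delta$ on its real diameter. Then it is bounded by $\delta^{1-8c}$ for $|u|\le c<1/8$. Indeed, the harmonic measure of the diameter in either half-disc, seen from such a point, is at least $1-\frac4\pi\arctan4c$.

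Set $c:=1/\ln(1/\varepsilon)$. Using Lemma 3.5, apply this first in $u$ and then in $v$. For $|u|,|v|\le c$ and $|w|\le\varepsilon$ we obtain
$$|\Theta(u,v,w)|\le\delta':=\delta^{(1-8c)^2}\lesssim\delta.$$
By Cauchy's estimate, the coefficient of $u^iv^jw^k$ in $\Theta$ has modulus at most $\delta'c^{-i-j}\varepsilon^{-k}$. As $\Theta$ is symmetric, we may take the geometric mean of three such bounds, which is $\delta'(c^2\varepsilon)^{-(i+j+k)/3}$. Hence
$$m(R)^3\le8\delta'\qquad\text{for }R:=\tfrac12(c^2\varepsilon)^{1/3}.$$
This $R$ eventually lies in the range of (3.3), and $s\ln(1/c)=o(\Lambda)$. So (3.3) and (3.7) give
$$\varepsilon^{-2s}\mu^3\lesssim m(R)^3\lesssim(p\mu^3)^{1/2}.$$
Thus $p^3\le\mu^3\lesssim p\,\varepsilon^{4s}$. ∎

### 3.5. The orthogonality graph

For $H(16,8)$, the values in [9] are $\psi=\Psi_\ell=16$ and $\psi_{\ge0}\approx28.44$. The general behavior is as follows.

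**Theorem 3.8.** *If $4\mid n$ and $G=H(n,n/2)$, then $\overline{\vartheta^+}(G)=\psi(G)=\Psi_\ell(G)=n$ and $\psi_{\ge0}(G)=\Theta(n^{3/2})$.*

*Proof.* On the edges, $B_\rho=(1-\rho^2)^{n/2}$. So $\lambda_k=0$ for odd $k$, and $\lambda_{2j}=(-1)^j\binom{n/2}j\big/\binom n{2j}$. Since $\lambda_2=-1/(n-1)$, the ratio bound gives $\overline\vartheta(G)\ge n$. The nodes themselves are $\pm1$ vectors orthogonal along edges, so $\chi_q(G)\le n$. The equalities now follow from (1.1) and Lemma 2.3, and Theorem 1.1 gives $\psi_{\ge0}(G)=O(n^{3/2})$.

Let $T\ge0$ be feasible with density $p$, and take its profile from Lemma 3.6. As $\mu\ge p$, it suffices to show $\mu=O(p^{1/3}/n)$. We use three estimates.

- Since $\binom{n/2}j^2\le\binom n{2j}$, we have $|\lambda_k|\le\binom nk^{-1/2}$. So (P2) gives $f_0\le2\sum_{2\le k\le n/2}f_k$.
- Pointwise, $|Q_1|/\sqrt n\le\frac12(1+Q_1^2/n)=Q_0+Q_2/n$. As $T\ge0$, Lemma 3.4 gives $f_1\le\nu_0+\nu_2/n\le f_0+f_2$.
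- By (P1), $\sum_{6\le k\le n/2}f_k\le p^{1/3}\sum_{6\le k\le n/2}\binom nk^{-1/6}=O(p^{1/3}/n)$.

Hence either we are done, or $\mu=O(f_k)$ for some $k\in\{2,3,4,5\}$. In the latter case (P3) gives $m(2n^{-1/3})=\Omega(n^{1/3}\mu)$.

Let $\rho:=2^{5/2}n^{-1/2}$. The sharper form of (P4) and the bound $\binom nk\le n^k/k!$ give $m(\rho)=O(\mu)$. Since $2n^{-1/3}=\rho^{2/3}(1/4)^{1/3}$, convexity and (P5) yield $n^{1/3}\mu=O(\mu^{2/3}p^{1/9})$, as required. ∎

## 4. The quantum chromatic number of Hamming graphs

A triple function supplies only a cubic form, which is why $q=3$ appeared above. Projections supply a norm for every $q$, so we can let $q$ tend to 2.

For a matrix $Y$ over a von Neumann algebra with a faithful normal tracial state $\tau$, let $\|Y\|_q:=((\operatorname{Tr}\otimes\tau)|Y|^q)^{1/q}$. These norms are monotone on positive elements, satisfy $\|Y^*Y\|_q=\|YY^*\|_q$, and obey Hölder's inequality and the Riesz–Thorin theorem [14]. For $\chi_q$ and $\xi$, only ordinary Schatten norms are needed.

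**Lemma 4.1.** *Let $P_x$ be projections with $P_xP_y=0$ on the edges of $H(n,d)$, and let $p:=\mathbb E\,\tau(P_x)>0$. Then a $(q,p)$-profile exists for every $q\in(2,3]$.*

*Proof.* Put $\widehat P(S):=\mathbb E\,x^SP_x$. The matrix $\mathbf P:=(\widehat P(A\triangle B))_{A,B}$ is $\operatorname{diag}(P_x)$ written in the Fourier basis, so it is a projection. Let $\Pi_k$ project onto the indices of size $k$. Let $F_k:=\Pi_k\mathbf P\Pi_k$, viewed as a matrix indexed by $k$-sets. (Such symmetric difference matrices are known as Kikuchi matrices [19].) Let $D_k$ be obtained from $F_k$ by setting the entries with $A\cap B\ne\emptyset$ to zero. Define
$$\nu_k:=\|F_k\|_q=\|\mathbf P\Pi_k\mathbf P\|_q,\qquad m(\rho):=\sum_k\rho^k\|D_k\|_q.$$
Then $m$ is a nonzero polynomial with nonnegative coefficients, so $\ln m$ is convex in $\ln\rho$.

*(P1).* We have $\nu_0\ge\tau(\widehat P(\emptyset))=p$. Taking complements identifies $F_k$ with $F_{n-k}$. Moreover $0\preceq F_k\preceq1$, and $F_k$ has trace $p\binom nk$.

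*(P2).* The operator $\sum_k\lambda_k\Pi_k$ is the normalized adjacency matrix, so $\sum_k\lambda_k\mathbf P\Pi_k\mathbf P=0$. For $\lambda_j>0$ this gives
$$0\preceq\lambda_j\mathbf P\Pi_j\mathbf P\preceq\sum_{\lambda_k<0}|\lambda_k|\,\mathbf P\Pi_k\mathbf P,$$
and we take norms.

*(P3) and (P4).* For $j\le k$, define a map from matrices indexed by $j$-sets to matrices indexed by $k$-sets by
$$\mathcal L_{jk}(Y)_{A,B}:=\sum_{C\subseteq A\cap B,\ |C|=k-j}Y_{A\setminus C,\,B\setminus C}.$$
It is a sum of $\binom n{k-j}$ maps $Y\mapsto UYU^*$ with $U$ a partial isometry, so its norm for $\|\cdot\|_1$ is at most $\binom n{k-j}$. It is completely positive and $\mathcal L_{jk}(I)=\binom kjI$, so its norm for $\|\cdot\|_\infty$ is $\binom kj$. By interpolation, its norm for $\|\cdot\|_q$ is at most $2^k\binom n{k-j}^{1/q}$.

Comparing entries, with inclusion–exclusion for the second identity, we find
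$$F_k=\sum_{j\le k}\mathcal L_{jk}(D_j),\qquad D_k=\sum_{j\le k}(-1)^{k-j}\mathcal L_{jk}(F_j).\tag{4.1}$$
For every $i$ we have $(2\rho)^i\binom ni^{1/q}\le(1+(2\rho)^q)^{n/q}\le e^{4n\rho^q}$. Therefore
$$\rho^k\nu_k\le e^{4n\rho^q}\sum_j(2\rho)^j\|D_j\|_q,\qquad\rho^k\|D_k\|_q\le e^{4n\rho^q}\sum_j(2\rho)^j\nu_j.$$
The first inequality is (P3). Summing the second over $k$ gives (P4).

*(P5).* By (4.1), $\|D_k\|_\infty\le\sum_j\binom kj=2^k$. By Parseval's identity,
$$\|D_k\|_2^2=\binom{2k}k\sum_{|S|=2k}\tau(\widehat P(S)^2)\le4^kp.$$
Hence $\|D_k\|_q\le\|D_k\|_2^{2/q}\|D_k\|_\infty^{1-2/q}\le2^kp^{1/q}$, and $m(1/4)\le2p^{1/q}$. ∎

*Proof of Theorem 1.3.* The upper bounds are in Lemma 3.2. In a quantum $t$-coloring, the projections of some color have $p\ge1/t$. An orthogonal representation in dimension $t$ gives rank-one projections with $p=1/t$ for the normalized trace. In both cases Lemmas 4.1 and 3.3 give
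$$\ln t\ge\Big(\frac q{q-1}-o(1)\Big)\Lambda$$
for each fixed $q\in(2,3]$. Now let $q\to2$. ∎

**Remarks.** By Lemma 2.3, the values of $\psi$ and $\Psi_\ell$ tabulated in [9] are also lower bounds for the quantum chromatic number. By Theorem 3.8, $\psi_{\ge0}$ is not such a bound in general. The chromatic number of the orthogonality graph is exponential in $n$ [6], whereas Theorem 1.1 keeps all four three-point bounds at $O(n^2)$.

Theorems 1.2 and 1.3 determine the leading term of the exponent as $d/n$ approaches $1/2$ from below. They do not give the exact growth rate at a fixed ratio $d/n$. We have not optimized the constants in Theorem 1.1.
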